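\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ef}{\mathsf{e}}
\newcommand{\spd}{\mathsf{s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Forgetting versus Variance in Linear Two-Time-Scale Stochastic
Approximation: Exact Trade-offs and the Optimality of Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Markovian noise, linear two-time-scale stochastic approximation forgets its initial condition exponentially fast with constant step sizes, and attains the optimal asymptotic variance with decreasing step sizes and averaging. We determine exactly how much of both properties one run can have. Let $\spd$ be the fraction of the constant-step forgetting rate that a method retains, and let $\ef>0$ be its statistical efficiency. We prove that $\sqrt{\spd}+\sqrt{\ef}\le1$ for every predetermined choice of step sizes, mini-batches, delays, restarts and output weights. A restarting scheme attains every point of this curve. Decreasing step sizes cannot replace restarting: with them, forgetting at the rate $\exp(-N^{1-1/p})$ multiplies the variance by at least $\prod_{1\le j<p/2}((p-j)/j)^2$, and this factor is attained. We also compute the best efficiency of two polynomial step sizes, which depends discontinuously on their exponents.
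\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves two coupled equations from a stream of samples, using one step size for each equation. Its linear version includes gradient temporal difference learning \cite{Sutton}, where the samples come from a Markov chain. The error has two sources, the initial condition and the noise. Large steps remove the first quickly, and small steps are needed to control the second. Selecting the step sizes means resolving this conflict.

Doan \cite{Doan} proposed to resolve it by restarting the step sizes at predetermined times. He bounded the number of samples needed to reduce a squared error $\Delta_0$ to $\epsilon$ by $O(\log(\Delta_0/\epsilon)+\epsilon^{-3/2})$, compared with $O(\Delta_0/\epsilon+\epsilon^{-3/2})$ without restarts. A comparison of two upper bounds leaves the underlying questions open. Is restarting needed, or would well-chosen decreasing steps with averaging do as well? What is the best combination of forgetting and variance that any schedule can achieve? This paper answers both questions, with exact constants.

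\subsection{Related works}
The asymptotic theory of two-time-scale {\sf SA} is developed in \cite{KT,MP}, and the optimality of averaging in \cite{PJ,MP,Mou24}. For Markovian noise, constant step sizes are analyzed in \cite{GSY}, and the rate in \cite{Doan} was improved to $O(1/N)$ for the slow iterate in \cite{Kaledin,Haque}.

With independent samples, constant steps and averaging give an $O(1/N)$ error for linear problems \cite{Mou20}. With Markovian samples, the iterates have a systematic error of the order of the step size \cite{Nagaraj,Huo,Kwon}. Lauand and Meyn \cite{LM} show that, for this reason, the usual average with steps $k^{-a}$ in general loses the $1/N$ rate when $a<1/2$. Richardson--Romberg extrapolation cancels finitely many orders of this error \cite{DDB,Huo,Kwon,MS}. These are the results closest to ours. They analyze particular schedules and weights, whereas we optimize over all of them.

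Multistage methods that combine exponential forgetting with a $1/N$ rate are classical for independent noise \cite{GL}. For Markovian noise, such bounds hold up to constant or logarithmic factors with randomized batches \cite{Bez} or variance reduction \cite{LLP}. The lower bounds in those papers treat the two error terms separately, so they do not detect a trade-off. Ge et al.\ \cite{Ge} show that the last iterate of stochastic gradient descent pays a price for not knowing the horizon. Our bounds allow any linear output.

\subsection{Main contribution}
We prove three exact results.
\begin{enumerate}
\item The best trade-off between forgetting speed and efficiency is $\sqrt{\spd}+\sqrt{\ef}=1$, and restarting attains it (Theorem \ref{thm:main}). Consequently, one schedule reaches every small accuracy from every initial error within a factor $4$ of the natural benchmark, and $4$ is optimal (Corollary \ref{cor:four}).
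\item Nonincreasing step sizes cannot combine exponential forgetting with a $1/N$ error. We find their whole trade-off, and show that power laws are optimal among them (Theorem \ref{thm:mono}).
\item For two polynomial step sizes we find the best efficiency over all averaging and extrapolation rules (Theorem \ref{thm:poly}).
\end{enumerate}
Section \ref{sec:model} describes the model. Section \ref{sec:results} states the results and proves the impossibility parts. Section \ref{sec:restart} gives the matching constructions, and Section \ref{sec:lemmas} proves three technical lemmas.

\section{Linear two-time-scale stochastic approximation}\label{sec:model}
We seek the solution $Z^*=(X^*,Y^*)$ of $\A Z=b$, where $\A$ has blocks $\A_{ij}$, $i,j=1,2$. We observe samples $\A(\xi_k),b(\xi_k)$ along a Markov chain $\{\xi_k\}$. Linear two-time-scale {\sf SA} updates $Z_k=(X_k,Y_k)$ from a deterministic $Z_0$ by
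\begin{equation}\label{eq:sa}
Z_{k+1}=Z_k-\D_k\big(\A(\xi_k)Z_k-b(\xi_k)\big),\qquad \D_k=\diag(\alpha_k\I,\beta_k\I).
\end{equation}
We fix maximal step sizes $0<\bar\beta\le\bar\alpha\le1$ and put $\bar\D=\diag(\bar\alpha\I,\bar\beta\I)$.

\subsection{The class of schemes}
A \emph{step-size scheme} runs \eqref{eq:sa} with deterministic $\alpha_k\in[0,\bar\alpha]$ and $\beta_k\in[0,\bar\beta]$. After $N$ samples it outputs
\[
\bar Z_N=\sum_{k=0}^Nw_{N,k}Z_k,\qquad \sum_{k=0}^N w_{N,k}=1 .
\]
The weights are deterministic and may be negative. This covers the last iterate, all weighted averages, extrapolation along the run, and the restarting method of \cite{Doan}.

Our main bound holds for a larger class, modeled on Mann's iteration \cite{Mann}. A \emph{scheme} sets $T_{-1}=Z_0$ and
\begin{equation}\label{eq:scheme}
Z_k=\sum_{j=-1}^{k-1}\mathbf C_{kj}T_j,\qquad
T_k=Z_k-\bar\D\big(\A(\xi_k)Z_k-b(\xi_k)\big),\qquad
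\bar Z_N=\sum_{j=-1}^{N-1}\mathbf G_{Nj}T_j .
\end{equation}
Each coefficient is deterministic and has the form $\diag(c\I,c'\I)$. We require $\sum_j\mathbf C_{kj}=\sum_j\mathbf G_{Nj}=\I$ and $\mathbf C_{kj}\ge0$. The output coefficients $\mathbf G_{Nj}$ may have any sign.

Recursion \eqref{eq:sa} is the case $Z_{k+1}=(\I-\D_k\bar\D^{-1})Z_k+\D_k\bar\D^{-1}T_k$. The class also contains mini-batches of varying size, data dropping, delayed updates, anchoring at earlier points, and restarts from averaged iterates.

\subsection{Main assumptions}
Fix $\gamma,\rho\in(0,1/8]$. A \emph{problem} is a chain together with functions $\A(\cdot),b(\cdot)$, in any dimensions, that satisfies the following three assumptions.

\begin{assump}\label{as:chain}
The chain is finite, irreducible and aperiodic, with transition matrix $P$, stationary law $\pi$, and any initial law. The means of $\A(\cdot)$ and $b(\cdot)$ under $\pi$ are $\A$ and $b$.
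\end{assump}

\begin{assump}\label{as:pos}
$\|\A_{ij}(\xi)\|\le1/4$ for all $i,j,\xi$. With $\Delta=\A_{22}-\A_{21}\A_{11}^{-1}\A_{12}$, we have $x^T\A_{11}x\ge\gamma\|x\|^2$ and $y^T\Delta y\ge\rho\|y\|^2$ for all $x,y$.
\end{assump}

There are two benchmarks. Let $\eta(\xi)=\A(\xi)Z^*-b(\xi)$ be the noise at the solution, and put
\[
\Sigma=\sum_{t\in\mathbb Z}\E_\pi[\eta(\xi_0)\eta(\xi_t)^T],\qquad \Sigma^*=\A^{-1}\Sigma\A^{-T}.
\]
The first benchmark is $\Sigma^*$, the optimal covariance associated with Polyak--Ruppert averaging \cite{PJ,Mou24}. The second is the forgetting rate of constant steps,
\[
\lambda=-\lim_{k\to\infty}\frac1k\log\max_\xi\E\Big[\big\|(\I-\bar\D\A(\xi_{k-1}))\cdots(\I-\bar\D\A(\xi_0))\big\|^2\,\Big|\,\xi_0=\xi\Big].
\]
The limit exists by submultiplicativity. It is finite because $\|\bar\D\A(\xi)\|\le1/2$.

\begin{assump}\label{as:stable}
$\lambda>0$ and $\Sigma^*\ne0$.
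\end{assump}

That is, the maximal steps are stable in mean square and the noise is not degenerate.

For any scheme, linearity gives
\begin{equation}\label{eq:split}
\bar Z_N-Z^*=\R_N(Z_0-Z^*)+(\bar Z_N^\circ-Z^*),
\end{equation}
where $\bar Z_N^\circ$ is the output started from $Z^*$, and the random matrix $\R_N$ does not depend on $Z_0$. We measure the memory of the initial condition by $F_N=\E\|\R_N\|^2$.

\begin{defn}
A scheme has
\begin{itemize}
\item \emph{efficiency} $\ef>0$ if $\limsup_N N\,\E\|\bar Z_N-Z^*\|^2\le\tr\Sigma^*/\ef$ for every problem and every $Z_0$;
\item \emph{speed} $\spd\ge0$ if $F_N\le\exp(-\spd\lambda N+o(N))$ for every problem;
\item \emph{order} $q\in(0,1]$ if $F_N\le\exp(-N^{q-o(1)})$ for every problem.
\end{itemize}
\end{defn}

No uniformity over problems is required. A scheme may depend on $\gamma,\rho,\bar\alpha,\bar\beta$. The last iterate with constant steps has speed $1$.

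\subsection{Main observations}\label{sec:obs}
Put $\mu=1/8$ and $h=\mu\bar\beta$. Suppose that the component of $\A(\xi_k)Z_k-b(\xi_k)$ belonging to a slow coordinate $y$ equals $\mu(y_k-v_k)$, for some inputs $v_k$. The corresponding coordinate of $T_k$ is $(1-h)y_k+hv_k$. Hence there are deterministic coefficients, depending only on the scheme, such that
\begin{equation}\label{eq:response}
y_k=\varphi_ky_0+\sum_{j=0}^{k-1}K_{kj}v_j,\qquad
\bar y_N=\Big(1-\sum_{k=0}^{N-1}W_k\Big)y_0+\sum_{k=0}^{N-1}W_kv_k .
\end{equation}
Here $\varphi_k>0$, $K_{kj}\ge0$ and $\varphi_k+\sum_jK_{kj}=1$. We call $W_k=W_{N,k}$ the \emph{influence} of sample $k$. Fast coordinates have analogous coefficients $K^X_{kj}$. For a step-size scheme,
\begin{equation}\label{eq:special}
\varphi_k=\prod_{i<k}(1-\mu\beta_i),\qquad K_{k,k-1}=\mu\beta_{k-1},\qquad K^X_{k,k-1}=\mu\alpha_{k-1}.
\end{equation}

Efficiency requires the influence to be spread over many samples, but two kinds of samples cannot be used. A sample evaluated before $Z_0$ is forgotten carries $Z_0$ into the output. A sample evaluated at a point that depends strongly on the preceding samples has a systematic error, because the chain is dependent. Yet only samples of this second kind contribute to exponential forgetting.

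Suppose that a fraction $\theta$ of the samples is spent on forgetting, and that the first $\theta'N$ samples are discarded. We then expect $\spd=\theta\theta'$ and $\ef=(1-\theta)(1-\theta')$. The best choice is $\theta=\theta'$, which gives the curve in the next theorem.

\section{Exact trade-offs}\label{sec:results}

\begin{thm}\label{thm:main}
\textup{(a)} If a scheme has efficiency $\ef>0$ and speed $\spd$, then
\[
\sqrt{\spd}+\sqrt{\ef}\le1 .
\]
\textup{(b)} For every $\theta\in[0,1)$, the restarted step-size scheme in Algorithm \ref{alg} has speed $\theta^2$ and efficiency $(1-\theta)^2$. More precisely, for every problem and every $Z_0$,
\[
N\,\E\big[(\bar Z_N-Z^*)(\bar Z_N-Z^*)^T\big]\to\Sigma^*/(1-\theta)^2 .
\]
\textup{(c)} For every positive sequence $\omega_N=o(N)$, Algorithm \ref{alg} can be tuned to have efficiency $1$ and, on every problem, $F_N\le\exp(-\omega_N)$ for all large $N$.
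\end{thm}

Let $N(\epsilon,\Delta_0)$ be the first time from which $\E\|\bar Z_N-Z^*\|^2$ stays at most $\epsilon$ for all $Z_0$ with $\|Z_0-Z^*\|^2\le\Delta_0$.

\begin{cor}\label{cor:four}
On every problem, Algorithm \ref{alg} with $\theta=1/2$ satisfies
\[
N(\epsilon,\Delta_0)\le(4+o(1))\max\Big\{\frac1\lambda\log\frac{\Delta_0}{\epsilon},\ \frac{\tr\Sigma^*}{\epsilon}\Big\}
\]
as $\epsilon\to0$, uniformly in $\Delta_0\ge1$. No scheme has this property with a constant smaller than $4$.
\end{cor}

We next describe what is possible without restarting. For $p\ge1$ let
\[
\Gamma_p=\prod_{1\le j<p/2}\frac{p-j}{j},
\]
where an empty product is $1$. The function $p\mapsto\Gamma_p$ is continuous and tends to infinity. For integer $p$ it equals $\binom{p-1}{\lfloor(p-1)/2\rfloor}$.

\begin{thm}\label{thm:mono}
Consider step-size schemes in which $\beta_k$ is nonincreasing.

\textup{(a)} If $p\ge1$ and $\sum_k\beta_k^p=\infty$, the efficiency is at most $\Gamma_p^{-2}$.

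\textup{(b)} For $p>1$, the largest efficiency among such schemes of order $1-1/p$ is exactly $\Gamma_p^{-2}$. No such scheme of order $1$ has positive efficiency.
\end{thm}

Finally, consider the polynomial step sizes
\begin{equation}\label{eq:poly}
\alpha_k=\frac{\alpha_0}{(k+1)^{a_1}},\qquad\beta_k=\frac{\beta_0}{(k+1)^{a_2}},\qquad 0<a_1\le a_2<\frac{1+a_1}{2},
\end{equation}
where $0<\alpha_0\le\bar\alpha$ and $0<\beta_0\le\min\{\bar\beta,\gamma^3\rho^2\alpha_0\}$. Define the finite set
\[
\Lambda=\{ia_1+ja_2:\ i,j\in\mathbb Z_{\ge0}\}\cap(0,1/2).
\]

\begin{thm}\label{thm:poly}
With the step sizes \eqref{eq:poly}, the largest efficiency over all output weights is
\[
\ef_\Lambda=\prod_{\kappa\in\Lambda}\Big(\frac{\kappa}{1-\kappa}\Big)^2 .
\]
It is attained by weights for which the scheme has order $1-a_2$.
\end{thm}

\begin{remark}
The impossibility results use only chains with $\|P^k(\xi,\cdot)-\pi\|_{TV}\le2^{-k}$ and problems with $\A=\I/8$. Theorem \ref{thm:main}(a) uses at most three coordinates. Thus the obstruction is not slow mixing or poor conditioning, and knowing the mixing time does not remove it.
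\end{remark}

\begin{remark}
The results are asymptotic in $N$. They concern one run that must be accurate at all large times: the output rule may depend on $N$, but the iterates may not. They do not cover data-dependent coefficients, momentum, or methods that evaluate one sample at several points, such as variance reduction and coupled parallel runs.
\end{remark}

\subsection{Step size selection}
The table gives the smallest factor by which the optimal variance must be multiplied to obtain a given decay of $F_N$.
\begin{center}
\begin{tabular}{l|cccccc}
$\log(1/F_N)$ & $N^{1/2}$ & $N^{2/3}$ & $N^{3/4}$ & $N^{4/5}$ & $N^{9/10}$ & $\spd\lambda N$\\ \hline
nonincreasing steps & $1$ & $4$ & $9$ & $36$ & $15876$ & $\infty$\\
restarted steps & $1$ & $1$ & $1$ & $1$ & $1$ & $(1-\sqrt{\spd})^{-2}$
\end{tabular}
\end{center}
Exponents are understood up to $o(1)$, and $0<\spd<1$.

Theorem \ref{thm:mono}(a) also gives a near converse to the classical condition $\sum_k\beta_k^2<\infty$. Whatever the output weights, full efficiency with nonincreasing steps forces $\sum_k\beta_k^p<\infty$ for every $p>2$.

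In Theorem \ref{thm:poly}, coinciding exponents are counted once, so it pays to make the two time scales resonate. For $a_1=1/5$ and $a_2=2/5$ the variance factor is $36$. As $a_2\to2/5$ through other values, the factor tends to $81$.

\subsection{Proofs of the impossibility results}
The following lemma collects the constraints on the influences. It is proved in Section \ref{sec:lemmas}.

\begin{lem}\label{lem:W}
Suppose that a scheme has efficiency $\ef>0$.
\begin{enumerate}
\item[\textup{(a)}] $\limsup_NN\sum_kW_k^2\le1/\ef$ and $\sum_kW_k=1+O(N^{-1/2})$.
\item[\textup{(b)}] For each $\delta\in(0,1]$ there is a problem with $\lambda=\lambda_\delta:=-\log((1-h)^2+\delta^2h^2)$ on which $F_N\ge\delta^2\sum_kW_k^2\varphi_k^2$.
\item[\textup{(c)}] For each $\ell\ge1$, $\sum_{k\ge\ell}W_kK_{k,k-\ell}=O(N^{-1/2})$.
\item[\textup{(d)}] For a step-size scheme with nonincreasing $\beta_k$, $\sum_kW_k\beta_k^j=O(N^{-1/2})$ for each integer $j\ge1$. If $\alpha_k$ is also nonincreasing, then $\sum_kW_k\alpha_k^i\beta_k^j=O(N^{-1/2})$ for all integers $i,j\ge0$ with $i+j\ge1$.
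\end{enumerate}
\end{lem}

By (a) and the Cauchy--Schwarz inequality, for any numbers $\psi_{N,k}$ and along any sequence $N\to\infty$,
\begin{equation}\label{eq:CS}
\sum_{k<N}W_k\psi_{N,k}\to1\quad\Longrightarrow\quad \ef\le\liminf\frac1N\sum_{k<N}\psi_{N,k}^2 .
\end{equation}
In particular, $\ef\le1$. This duality is familiar from optimal extrapolation designs \cite{HL}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We may assume $\spd>0$. Fix $s\in(0,\spd)$.

\emph{Step 1: a measure of progress.} Run the scalar recursion of Section \ref{sec:obs} with $y_0=1$ and $v\equiv0$. The values of $T_j$ are then $\tau_{-1}=1$ and $\tau_j=(1-h)\varphi_j$. Define $M_k$ by
\[
(1-h)^{M_k}=\min_{-1\le j<k}\tau_j .
\]
Since $\varphi_k$ is a convex combination of these $\tau_j$, we have $\varphi_k\ge(1-h)^{M_k}$. Hence $M_0=0$ and $m_k:=M_{k+1}-M_k\in[0,1]$.

Fix an integer $L\ge1$ and put $o_k=1-\sum_{\ell=1}^{\min(L,k)}K_{k,k-\ell}\in[0,1]$. We claim that
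\begin{equation}\label{eq:compare}
\varphi_k\ge(1-h)^{M_{k-L}}\,o_k\qquad(k\ge L).
\end{equation}
To see this, consider a second run with $y_0=1$ and $v_j=\mathbf 1\{j<k-L\}$. It has $y_k=o_k$, and $T_j=1$ for $j<k-L$. In the first run, $T_j\ge(1-h)^{M_{k-L}}$ for these $j$. From time $k-L$ on, both runs obey the same homogeneous linear recursion with nonnegative coefficients. This proves \eqref{eq:compare}.

\emph{Step 2: early samples have no influence.} Let $n=n(N)$ be the first $k<N$ with $M_k\ge sN$, and let $n=N$ if there is none. Put $\lambda_0=-2\log(1-h)$, and choose $\delta$ so small that $\spd\lambda_\delta>s\lambda_0$. For $k<n$ we have $\varphi_k^2\ge\exp(-s\lambda_0N)$. Lemma \ref{lem:W}(b) then shows that $\sum_{k<n}W_k^2$ is exponentially small. With parts (a) and (c) of the lemma, we get
\begin{equation}\label{eq:late}
\sum_{k=n}^{N-1}W_ko_k\to1 .
\end{equation}
Thus $n<N$ for large $N$. It follows that $sN\le M_n\le sN+1$, that $n\ge sN$, and that
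\[
\vartheta:=\limsup_kM_k/k\in[s,1].
\]

\emph{Step 3: useful samples make little progress.} Fix $R\ge1$, and call $k\in[n,N)$ \emph{useful} if $o_k\ge(1-h)^R$. If $k$ is useful and $m_k>0$, then $(1-h)^{M_{k+1}}=\tau_k$, so \eqref{eq:compare} gives
\[
M_{k+1}-M_{k-L}\le R+1 .
\]
Apply this to the last such $k$ in a block of at most $L$ consecutive indices. It shows that the sum of $m_k$ over the useful indices of the block is at most $R+1$. Writing $1=(1-m_k)+m_k$, we conclude that the number of useful indices is at most
\[
\sum_{k=n}^{N-1}(1-m_k)+(R+1)\Big(\frac NL+1\Big).
\]
Now \eqref{eq:CS} and \eqref{eq:late} yield
\[
\ef\le\liminf_N\frac{(N-M_N)-(n-M_n)}{N}+\frac{R+1}{L}+(1-h)^{2R}.
\]
Since $n$ does not depend on $L$ or $R$, we can remove the last two terms by letting $L\to\infty$ and then $R\to\infty$.

\emph{Step 4: the choice of $N$.} Take a sequence of $N$ along which $M_N/N\to\vartheta$. We have $M_n/N\to s$ and $M_n\le(\vartheta+o(1))n$. Therefore
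\[
\ef\le1-\vartheta-\frac s\vartheta+s\le(1-\sqrt s)^2 .
\]
As $s\le1$, this says $\sqrt s+\sqrt{\ef}\le1$. Let $s\uparrow\spd$.
\end{proof}

For the other two theorems we use M\"untz's distance formula \cite[Section 4.2]{BE}. For every finite set $\Lambda\subset(0,1/2)$,
\begin{equation}\label{eq:muntz}
\min_{(c_\kappa)}\int_0^1\Big(1-\sum_{\kappa\in\Lambda}c_\kappa t^{-\kappa}\Big)^2dt=\prod_{\kappa\in\Lambda}\Big(\frac\kappa{1-\kappa}\Big)^2=\ef_\Lambda .
\end{equation}
We write $\psi_\Lambda(t)=1-\sum_\kappa c_\kappa t^{-\kappa}$ for the minimizing function.

\begin{proof}[Proof of the bound $\ef\le\ef_\Lambda$ in Theorem \ref{thm:poly}]
For $\kappa\in\Lambda$, Lemma \ref{lem:W}(d) gives
\[
\sum_kW_k\Big(\frac{k+1}N\Big)^{-\kappa}=O(N^{\kappa-1/2})\to0 .
\]
Apply \eqref{eq:CS} with $\psi_{N,k}=\psi_\Lambda((k+1)/N)$. The Riemann sums of $\psi_\Lambda^2$ converge to $\ef_\Lambda$, because $\psi_\Lambda^2$ is a linear combination of monotone integrable powers.
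\end{proof}

An arbitrary nonincreasing sequence can be very irregular, and it can beat the power law at particular times. The next proof finds bad times by averaging over the level sets of the sequence.

\begin{proof}[Proof of Theorem \ref{thm:mono}]
(a) Let the efficiency be $\ef>0$, and put $\beta_\infty=\lim_k\beta_k$. By Lemma \ref{lem:W}(a) and Cauchy--Schwarz, $\sum_kW_k\beta_k\to\beta_\infty$. Part (d) of the lemma therefore gives $\beta_\infty=0$. So for $c\in(0,1]$ the number $N(c)=\#\{k:\beta_k\ge c\}$ is finite. By monotonicity, the indices it counts are exactly those with $k<N(c)$.

Let $m$ be the largest integer below $p/2$, and put $\ef_*=\Gamma_p^{-2}$. Apply \eqref{eq:muntz} with $\Lambda=\{1/p,\dots,m/p\}$. It says that $\ef_*$ is the minimum of $\int_0^1\Theta(t^{-1/p})^2dt$ over polynomials $\Theta$ of degree at most $m$ with $\Theta(0)=1$. Let $\Theta$ be the minimizer. For $u\in(0,1]$, the polynomial $x\mapsto\Theta(u^{-1/p}x)$ is a competitor. Hence $\int_0^u\Theta(t^{-1/p})^2dt\ge u\ef_*$, and so
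\begin{equation}\label{eq:tail}
\int_u^1\Theta(t^{-1/p})^2dt\le(1-u)\ef_* .
\end{equation}

Fix $\ef'>\ef_*$ and define
\[
H(c)=\sum_{k<N(c)}\big(\Theta(\beta_k/c)^2-\ef'\big).
\]
Substitute $t=(c/\beta_k)^p$ in the $k$th term and use \eqref{eq:tail}. For $c_0\in(0,1)$ we obtain
\begin{align*}
\int_{c_0}^1H(c)\,pc^{p-1}dc&=\sum_{k<N(c_0)}\beta_k^p\int_{(c_0/\beta_k)^p}^1\big(\Theta(t^{-1/p})^2-\ef'\big)dt\\
&\le-(\ef'-\ef_*)\sum_k(\beta_k^p-c_0^p)_+ .
\end{align*}
Since $\sum_k\beta_k^p=\infty$, the right side tends to $-\infty$ as $c_0\downarrow0$.

Choose $p'\in(2m,p)$. On the set where $N(c)\le c^{-p'}$, the integrand is at least $-\ef'pc^{p-p'-1}$, which is integrable on $(0,1]$. Also, $H$ is bounded on compact subsets of $(0,1]$. Hence there is a sequence $c\to0$ along which
\[
H(c)<0\qquad\text{and}\qquad N(c)>c^{-p'}.
\]
Along this sequence, with $N=N(c)$, Lemma \ref{lem:W}(a),(d) gives
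\[
\sum_{k<N}W_k\Theta(\beta_k/c)=1+O(c^{-m}N^{-1/2})\to1 .
\]
By \eqref{eq:CS} and $H(c)<0$, we get $\ef\le\ef'$. This proves (a).

(b) Suppose that the scheme has order $q$ and efficiency $\ef>0$. Use Lemma \ref{lem:W}(b) with $\delta=1$. For large $N$ we have $\sum_kW_k^2\ge1/(2N)$, so \eqref{eq:special} gives
\[
F_N\ge\frac{\varphi_N^2}{2N}\ge\frac1{2N}\exp\Big(-\frac12\sum_{k<N}\beta_k\Big).
\]
Thus $\sum_{k<N}\beta_k\ge N^{q-o(1)}$. For $r\ge1$, H\"older's inequality yields $\sum_{k<N}\beta_k^r\ge N^{1-r(1-q)-o(1)}$. By (a), $\ef\le\Gamma_r^{-2}$ whenever $r(1-q)<1$. Let $r\uparrow p$ if $q=1-1/p$, and let $r\to\infty$ if $q=1$.

Attainment is the case $a_1=a_2=1/p$ of Theorem \ref{thm:poly}, whose proof is completed in Section \ref{sec:weights}.
\end{proof}

\section{Restarting two-time-scale {\sf SA}}\label{sec:restart}
The algorithm alternates between maximal steps, which erase the initial condition, and small steps, whose iterates are averaged. Its epochs are short compared with the elapsed time, so both tasks receive their share of the samples at all large times.

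\begin{alg}[Restarting with selective averaging]\label{alg}
Choose a nonincreasing sequence $\theta_k\in(0,1)$ with limit $\theta$, such that $\theta_k\ge1/\log k$ for large $k$. If $\theta>0$, one can take $\theta_k=\theta$. Put $t_0=0$ and $t_j=\lfloor\exp(\sqrt j)\rfloor$ for $j\ge1$. In the epoch $[t_j,t_{j+1})$, run \eqref{eq:sa} as follows.
\begin{enumerate}
\item \emph{Active phase.} For the first $\lfloor\theta_{t_j}(t_{j+1}-t_j)\rfloor$ iterations, use the steps $(\bar\alpha,\bar\beta)$.
\item \emph{Quiet phase.} For the rest of the epoch, use \eqref{eq:poly} with $a_1=a_2=2/3$, where $k$ is the global iteration count. Call an index of this phase \emph{retained} if at least $t_j^{3/4}$ iterations of the phase precede it.
\end{enumerate}
At time $N$, let $n_N$ be the first $t_j\ge\theta_NN$, and let $I_N$ be the set of retained indices in $[n_N,N)$. Output the average of $Z_k$ over $I_N$, or $Z_N$ if $I_N$ is empty.
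\end{alg}

For constant $\theta_k$, it suffices to store $O(\log N)$ epoch sums.

The analysis uses two lemmas, both proved in Section \ref{sec:lemmas}. In them, $\alpha_k$ and $\beta_k$ denote the sequences \eqref{eq:poly}, and $r_k=\beta_k/\alpha_k$. Write $z_k=(x_k,y_k)=Z_k-Z^*$ and $\Fc_k=\sigma(\xi_0,\dots,\xi_k)$. Let $\Phi(k,n)$ be the linear part of the map $Z_n\mapsto Z_k$. Following \cite{KT,Doan}, for $z=(x,y)$ we define
\[
\tilde x=x+\A_{11}^{-1}\A_{12}y,\qquad V_k(z)=\|y\|^2+\frac{r_k}{\gamma\rho}\|\tilde x\|^2 .
\]
From here on, positive constants $c,C$ may depend on the problem and on the parameters of the scheme. Note that
\begin{equation}\label{eq:equiv}
c\,r_k\|z\|^2\le V_k(z)\le C\|z\|^2 .
\end{equation}

\begin{lem}\label{lem:drift}
For each problem there is $n_0$ with the following property. If $k\ge n\ge n_0$ and the steps \eqref{eq:poly} are used at times $n,\dots,k-1$, then
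\begin{align}
\E V_k(z_k)&\le C\exp\Big(-c\sum_{i=n}^{k-1}\beta_i\Big)\E V_n(z_n)+C\alpha_n,\label{eq:d1}\\
\sum_{i=n}^{k-1}\beta_i\E\|z_i\|^2&\le C\big(\E V_n(z_n)+\beta_n+(k-n)\alpha_n\beta_n\big),\label{eq:d2}\\
\E\big[\|\Phi(k,n)\|^2\mid\Fc_n\big]&\le Cr_k^{-1}\exp\Big(-c\sum_{i=n}^{k-1}\beta_i\Big).\label{eq:d3}
\end{align}
\end{lem}

\begin{lem}\label{lem:exp}
Consider a step-size scheme whose weights $w_k=w_{N,k}$, for large $N$, vanish outside a set $I_N\subset[n_N,N)$ with $n_N=N^{1-o(1)}$. Suppose that the steps \eqref{eq:poly} are used on $I_N$, and that:
\begin{enumerate}
\item[\textup{(i)}] $\sum_k|w_{k+1}-w_k|\le N^{-1+o(1)}$ and $N\sum_kw_k^2\to1/\ef$;
\item[\textup{(ii)}] $\sum_kw_k(k+1)^{-ia_1-ja_2}=o(N^{-1/2})$ for all integers $i,j\ge0$ with $i+j\ge1$;
\item[\textup{(iii)}] $\E V_k(z_k)\le N^{-a_1+o(1)}$ uniformly on $I_N\cup(I_N+1)$, and $\sum_{k\in I_N}\E\|z_k\|^2\le N^{1-a_1+o(1)}$.
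\end{enumerate}
Then $N\,\E[(\bar Z_N-Z^*)(\bar Z_N-Z^*)^T]\to\Sigma^*/\ef$.
\end{lem}

\subsection{Analysis of the restarting scheme}
\begin{proof}[Proof of Theorem \ref{thm:main}(b),(c)]
There are $O(\log^2N)$ epochs before time $N$, and $t_{j+1}-t_j\sim t_j/(2\log t_j)$. The quiet indices before $N$ that are not retained number $O(N^{3/4}\log^2N)$. Hence
\[
|I_N|=(1-\theta)^2N+o(N).
\]
Since $a_1=a_2$, the ratio $r_k$ is constant, and $V_k(z)$ is comparable to $\|z\|^2$.

\emph{Forgetting.} Fix $\lambda'\in(0,\lambda)$. If the steps at times $n,\dots,k-1$ are active, the definition of $\lambda$ gives
\begin{equation}\label{eq:active}
\E\big[\|\Phi(k,n)\|^2\mid\Fc_n\big]\le C\exp(-\lambda'(k-n)).
\end{equation}
Within a quiet phase, the same conditional expectation is at most $C$, by \eqref{eq:d3}. The first $n_0$ steps contribute only a constant factor. At least $\theta_N^2N-O(\log^2N)$ active steps precede $n_N$. Conditioning successively at the phase boundaries, we get
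\begin{equation}\label{eq:forget}
F_N\le\max_{k\in I_N}\E\|\Phi(k,0)\|^2\le\exp\big(-\lambda'\theta_N^2N+O(\log^2N)\big).
\end{equation}
As $\lambda'<\lambda$ is arbitrary, the scheme has speed $\theta^2$.

\emph{Variance.} In an active phase starting at $t_j$,
\[
z_k=\Phi(k,t_j)z_{t_j}-\sum_{i=t_j}^{k-1}\Phi(k,i+1)\bar\D\eta(\xi_i).
\]
By \eqref{eq:active} and Minkowski's inequality, $\E\|z_k\|^2\le C(\E\|z_{t_j}\|^2+1)$. The sum of $\beta_i$ over the following quiet phase tends to infinity with $j$. Thus \eqref{eq:d1} gives $\E\|z_{t_{j+1}}\|^2\le\frac12\E\|z_{t_j}\|^2+C$ for large $j$. So the second moments at the starts of all phases are bounded.

The sum of $\beta_i$ from the start of a quiet phase to a retained index is at least $ct_j^{1/12}$. Applying \eqref{eq:d1} again, we find $\E\|z_k\|^2\le Ct_j^{-2/3}$ at the retained indices of epoch $j$ and at their successors. This verifies condition (iii) of Lemma \ref{lem:exp}. Condition (i) holds with $\ef=(1-\theta)^2$, because $I_N$ is a union of $O(\log^2N)$ intervals. Condition (ii) holds because each sum in it is at most $N^{-2/3+o(1)}$. This proves (b).

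For (c), choose $\theta_k\downarrow0$ with $\theta_k\ge\max\{1/\log k,(\omega_k/k)^{1/3}\}$ for large $k$. The efficiency is $1$ by (b). By \eqref{eq:forget}, $F_N\le\exp(-\theta_N^3N)\le\exp(-\omega_N)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:four}]
By \eqref{eq:split} and Theorem \ref{thm:main}(b) with $\theta=1/2$,
\[
\big(\E\|\bar Z_N-Z^*\|^2\big)^{1/2}\le\Big(\Delta_0\exp\big(-\tfrac14\lambda N+o(N)\big)\Big)^{1/2}+\Big(\frac{(4+o(1))\tr\Sigma^*}{N}\Big)^{1/2}.
\]
The $o(\cdot)$ terms do not depend on $Z_0$. Let $N$ be at least $C'>4$ times the maximum in the corollary. As $\epsilon\to0$, the first term is $o(\sqrt\epsilon)$ and the second is at most $(\sqrt{4/C'}+o(1))\sqrt\epsilon$, uniformly in such $N$ and in $\Delta_0\ge1$. This proves the bound.

Conversely, suppose that on each problem a scheme satisfies the bound with a constant $C'$ for all small $\epsilon$. Fixing $\Delta_0$ and taking $\epsilon=C'\tr\Sigma^*/N$ shows that it has efficiency $1/C'$. Next fix a small $\epsilon$ and take $\Delta_0=\epsilon\exp(\lambda N/C')$. Average the mean square errors from $Z_0=Z^*\pm\sqrt{\Delta_0}\,u$, where $u$ is a coordinate vector. By \eqref{eq:split}, $\Delta_0\E\|\R_Nu\|^2\le\epsilon$ for large $N$. Summing over $u$ shows that the scheme has speed $1/C'$. Theorem \ref{thm:main}(a) now gives $C'\ge4$.
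\end{proof}

\subsection{Optimal weights without restarting}\label{sec:weights}
\begin{proof}[Proof of attainment in Theorem \ref{thm:poly}]
The normal equations for \eqref{eq:muntz} show that $w=\psi_\Lambda/\ef_\Lambda$ satisfies
\begin{equation}\label{eq:constraints}
\int_0^1w(t)\,dt=1,\qquad\int_0^1w(t)t^{-\kappa}dt=0\quad(\kappa\in\Lambda),
\end{equation}
and $\int_0^1w^2=1/\ef_\Lambda$. For example, $w(t)=4-2t^{-1/3}$ when $\Lambda=\{1/3\}$.

We modify $w$ so that it vanishes near $0$ and also cancels the exponent $1/2$. Let $\mathcal D$ be the space of $C^1$ functions $f$ on $[0,1]$ that vanish near $0$ and satisfy $\int_0^1f(t)t^{-1/2}dt=0$. Since $t^{-1/2}\notin L^2$, this is the kernel of an unbounded functional on a dense subspace of $L^2$. Hence $\mathcal D$ is dense.

The integrals in \eqref{eq:constraints} define a continuous linear map from $L^2$ onto $\mathbb R^{1+|\Lambda|}$. By density, this map has a linear right inverse with values in $\mathcal D$. Using it to correct approximations of $w$, we obtain $w^{(i)}\in\mathcal D$ that satisfy \eqref{eq:constraints} and converge to $w$ in $L^2$.

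Let $i=i(N)\to\infty$ so slowly that $w^{(i)}$ vanishes on $[0,1/\log N]$ and $\|w^{(i)}\|_{C^1}\le\log N$. For $0\le k<N$, take $w_{N,k}$ proportional to $w^{(i)}((k+1)/N)$, with sum $1$. The Riemann sums that occur have errors $N^{-1+o(1)}$, so condition (i) of Lemma \ref{lem:exp} holds with $\ef=\ef_\Lambda$. A sum in (ii) with exponent $\kappa$ is at most $N^{-1+o(1)}$ in absolute value if $\kappa\le1/2$, and at most $N^{-\kappa+o(1)}$ if $\kappa>1/2$. So (ii) holds.

By \eqref{eq:d1} with $n=n_0$, the sequence $\E V_k(z_k)$ is bounded. By \eqref{eq:d1} with $n=\lfloor k/2\rfloor$, it is $O(\alpha_k)$. Together with \eqref{eq:d2}, this gives (iii) for $I_N=[n_N,N)$, where $n_N=\lfloor N/\log N\rfloor$. Lemma \ref{lem:exp} shows that the efficiency is $\ef_\Lambda$. Finally, \eqref{eq:d3} gives
\[
F_N\le N^C\exp(-c\,n_N^{1-a_2})=\exp(-N^{1-a_2-o(1)}).\qedhere
\]
\end{proof}

\section{Proofs of technical lemmas}\label{sec:lemmas}
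\subsection{Proof of Lemma \ref{lem:W}}
All problems below have $\A=\mu\I$ and $Z^*=0$. In (a) and (b), $X$ and $Y$ are scalars, the off-diagonal blocks vanish, $\A_{11}(\xi)=\mu$, and the $\xi_k$ are independent uniform signs.

(a) Take $\A_{22}(\xi)=\mu$, $b(\xi)=(0,\mu\xi)$ and $Z_0=(0,1)$. Then $\tr\Sigma^*=1$ and $v_k=\xi_k$. By \eqref{eq:response}, the mean square error is $(1-\sum_kW_k)^2+\sum_kW_k^2$. Both claims follow.

(b) Take $\A_{22}(\xi)=\mu(1-\delta\xi)$ and $b(\xi)=(\mu\xi,0)$. Under maximal steps, the mean square of the slow multiplier is $(1-h)^2+\delta^2h^2<1$. That of the fast multiplier is $(1-\mu\bar\alpha)^2$, which is smaller. Hence $\lambda=\lambda_\delta$.

With $y_0=1$, the output $\bar y_N$ is an entry of $\R_N$. The inputs $v_k=\delta\xi_ky_k$ are martingale differences. So $\E y_k=\varphi_k$, and
\[
F_N\ge\E\bar y_N^2\ge\delta^2\sum_kW_k^2\,\E y_k^2\ge\delta^2\sum_kW_k^2\varphi_k^2 .
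\]

(c), (d) We build a problem whose mean error isolates a prescribed product of response coefficients. Fix integers $m,\ell\ge1$. For $k\in\mathbb Z$, let $\sigma_k=(\sigma_k^1,\dots,\sigma_k^m)$ consist of uniform signs, and let $\chi_k$ be uniform on $\{0,1\}$, all independent. Define
\[
\xi_k=\big(\sigma_k,\ \chi_k\sigma_{k-1},\ \dots,\ \chi_k\cdots\chi_{k-\ell+1}\sigma_{k-\ell}\big),
\]
and write $\zeta_k=(\zeta^1_k,\dots,\zeta^m_k)$ for the last entry. This is a stationary finite Markov chain. Two copies driven by the same innovations merge as soon as $\chi_k=0$. Hence $\|P^k(\xi,\cdot)-\pi\|_{TV}\le2^{-k}$, and the chain is irreducible and aperiodic on the support of $\pi$.

Take coordinates $u^0,\dots,u^m$. The coordinate $u^0$ is slow, and each of the others may be declared fast or slow. If none is fast, add a fast coordinate with zero input. Put $\delta=\bar\beta/2$. Let the $i$th component of $\A(\xi_k)Z_k-b(\xi_k)$ be $\mu(u_k^i-v_k^i)$, where
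\[
v^0_k=\delta\zeta_k^1u_k^1,\qquad v_k^i=\delta\sigma_k^i\zeta_k^{i+1}u_k^{i+1}\quad(1\le i<m),\qquad v_k^m=\sigma_k^m .
\]
Then $\A(\xi)-\mu\I$ has mean zero and norm at most $\mu\delta$. Thus $\|\I-\bar\D\A(\xi)\|\le1-\mu\bar\beta/2$. Also $\tr\Sigma^*=1$, so Assumptions \ref{as:chain}--\ref{as:stable} hold.

Start from $Z_0=0$. Then $u_k^i=\sum_{j<k}K^i_{kj}v_j^i$, where $K^i$ is $K$ or $K^X$ according to the type of $u^i$. For $i\ge1$, the variable $u_k^i$ is linear in the signs $\sigma_j^i$. The coefficient of $\sigma_j^i$ depends only on $\sigma^{i+1},\dots,\sigma^m$ and on $\chi_t$ for $t\le j$. Multiplying by $\zeta_k^i$ and taking expectations therefore selects $j=k-\ell$. For $k\ge\ell$ and $1\le i<m$, this gives
\[
\E[\zeta_k^iu_k^i]=2^{-\ell}\delta K^i_{k,k-\ell}\,\E[\zeta_{k-\ell}^{i+1}u_{k-\ell}^{i+1}],\qquad
\E[\zeta_k^mu_k^m]=2^{-\ell}K^m_{k,k-\ell}.
\]
For $k<\ell$ these expectations vanish. By \eqref{eq:response},
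\begin{equation}\label{eq:monomial}
\E\bar u_N^0=(2^{-\ell}\delta)^m\sum_{k\ge m\ell}W_k\prod_{i=1}^mK^i_{k-(i-1)\ell,\,k-i\ell}.
\end{equation}
The mean square error is $O(1/N)$, so \eqref{eq:monomial} is $O(N^{-1/2})$. Taking $m=1$ with $u^1$ slow proves (c).

For (d), take $\ell=1$ and $m=i+j$. Declare $i$ of the coordinates $u^1,\dots,u^m$ fast and $j$ of them slow. Put $d_k=\alpha_k^i\beta_k^j$, which is nonincreasing and at most $1$. By \eqref{eq:special}, the product in \eqref{eq:monomial} lies between $\mu^md_k$ and $\mu^md_{k-m}$. We have $\sum_{k\ge m}(d_{k-m}-d_k)\le m$, and $\max_k|W_k|=O(N^{-1/2})$ by (a). So replacing the product by $\mu^md_k$, and adding the terms with $k<m$, changes the sum by $O(N^{-1/2})$. This proves (d). \qed

\subsection{Proof of Lemma \ref{lem:drift}}
We use the standard Poisson equation method \cite{BMP}. For a function $f$ of the state, put $\hat f=\sum_{t\ge0}(P^tf-\pi f)$, so that $\hat f-P\hat f=f-\pi f$.

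Let $\mathbf H=\A_{11}^{-1}\A_{12}$ and $\bar\eta=\max_\xi\|\eta(\xi)\|$. Write $(g_1,g_2)=\A(\xi)z+\eta(\xi)$ and
\[
B_k(\xi,z)=y^Tg_2+\frac1{\gamma\rho}\,\tilde x^T(g_1+r_k\mathbf Hg_2).
\]
One step changes $y$ by $-\beta_kg_2$ and $\tilde x$ by $-\alpha_k(g_1+r_k\mathbf Hg_2)$. Since $r_k$ is nonincreasing,
\begin{equation}\label{eq:onestep}
V_{k+1}(z_{k+1})\le V_k(z_k)-2\beta_kB_k(\xi_k,z_k)+C\alpha_k\beta_k(\|z_k\|^2+\bar\eta^2).
\end{equation}
The means of $g_1$ and $g_2$ under $\pi$ are $\A_{11}\tilde x$ and $\A_{21}\tilde x+\Delta y$. We have $\|\mathbf H\|\le1/(4\gamma)$, and both $\|\A_{21}\|$ and $\|\Delta\|$ are at most $1/(8\gamma)$. Using $r_k\le\gamma^3\rho^2$, we obtain
\begin{align*}
\pi B_k(\cdot,z)&\ge\rho\|y\|^2+\frac{\|\tilde x\|^2}{\rho}-\frac{\|\tilde x\|\|y\|}4-\frac{\rho}{32}\|\tilde x\|(\|\tilde x\|+\|y\|)\\
&\ge\frac\rho2(\|\tilde x\|^2+\|y\|^2)\ge c\|z\|^2 .
\end{align*}

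Define $\widetilde V_k=V_k(z_k)-2\beta_k\hat B_k(\xi_k,z_k)$. Here $\hat B_k$ is obtained from $B_k$ by replacing $\A(\cdot),\eta$ with $\hat\A,\hat\eta$. By \eqref{eq:equiv}, $\beta_k\|z\|^2\le C\alpha_kV_k(z)$. Hence, for large $k$,
\begin{equation}\label{eq:close}
|\widetilde V_k-V_k(z_k)|\le\tfrac12V_k(z_k)+C\beta_k\bar\eta^2 .
\end{equation}
We have $\|z_{k+1}-z_k\|\le C\alpha_k(\|z_k\|+\bar\eta)$. The increments of $\beta_k$ and of $\beta_kr_k$ are $O(\beta_k/(k+1))=O(\alpha_k\beta_k)$. Therefore
\[
\E\big[\beta_{k+1}\hat B_{k+1}(\xi_{k+1},z_{k+1})\mid\Fc_k\big]=\beta_kP\hat B_k(\xi_k,z_k)+O\big(\alpha_k\beta_k(\|z_k\|^2+\bar\eta^2)\big).
\]
Combine this with \eqref{eq:onestep} and the identity $B_k+P\hat B_k=\pi B_k+\hat B_k$. Since $\alpha_k\to0$, for $k\ge n_0$ we get
\begin{equation}\label{eq:drift}
\E[\widetilde V_{k+1}\mid\Fc_k]\le\widetilde V_k-c\beta_k\|z_k\|^2+C\alpha_k\beta_k\bar\eta^2 .
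\end{equation}
Summing \eqref{eq:drift} and using \eqref{eq:close} gives \eqref{eq:d2}.

By \eqref{eq:equiv} and \eqref{eq:close}, $\widetilde V_k\le C\|z_k\|^2+C\beta_k\bar\eta^2$. So for $k\ge n$, the right side of \eqref{eq:drift} is at most $(1-c\beta_k)\widetilde V_k+C\alpha_n\beta_k\bar\eta^2$, with new constants. Iterating and using \eqref{eq:close} gives \eqref{eq:d1}.

Each column of $\Phi(k,n)$ obeys the same recursion with $\eta=0$. Apply the argument to each column, conditionally on $\Fc_n$, and use \eqref{eq:equiv}. This gives \eqref{eq:d3}. \qed

\subsection{Proof of Lemma \ref{lem:exp}}
Call a random vector \emph{negligible} if its $L^2$ norm is $o(N^{-1/2})$. For $\kappa=ia_1+ja_2$ with integers $i,j\ge0$, put $w_k^\kappa=w_k(k+1)^{-\kappa}$. By (i), the maximum modulus and the total variation of this sequence are at most $N^{-1-\kappa+o(1)}$. For a vector function $f$ and a matrix function $\J$ of the state, define
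\[
S_\kappa(f)=\sum_kw_k^\kappa f(\xi_k),\qquad U_\kappa(\J)=\sum_kw_k^\kappa\J(\xi_k)z_k .
\]
The quantity of interest is $\bar Z_N-Z^*=U_0(\I)$.

\emph{Step 1: the sums $S_\kappa$.} Write
\[
f(\xi_k)=\pi f+\big[\hat f(\xi_k)-\hat f(\xi_{k+1})\big]+\big[\hat f(\xi_{k+1})-P\hat f(\xi_k)\big].
\]
By summation by parts, the first bracket contributes at most $N^{-1+o(1)}$ to $S_\kappa(f)$. The second is a martingale difference and contributes at most $N^{-1/2-\kappa+o(1)}$ in $L^2$. With (ii), we see that $S_\kappa(f)$ is negligible for $\kappa>0$.

Since $\pi\eta=0$, the sum $S_0(\eta)$ equals $\sum_kw_k[\hat\eta(\xi_{k+1})-P\hat\eta(\xi_k)]$ up to a negligible term. The covariances of these martingale differences converge to $\Sigma$. Hence
\begin{equation}\label{eq:S0}
N\,\E[S_0(\eta)S_0(\eta)^T]\to\Sigma/\ef .
\end{equation}

\emph{Step 2: a recursion for $U_\kappa$.} Write $\J(\xi)=(\pi\J)\A^{-1}\A(\xi)+\J_0(\xi)$, so that $\pi\J_0=0$. For $k\in I_N$, the update gives
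\[
\A(\xi_k)z_k=\D_k^{-1}(z_k-z_{k+1})-\eta(\xi_k).
\]
By (iii) and \eqref{eq:equiv}, on $I_N\cup(I_N+1)$ we have
\[
\|y_k\|_{L^2}\le N^{-a_1/2+o(1)},\qquad\|z_k\|_{L^2}\le N^{a_2/2-a_1+o(1)}.
\]
The total variations of $w_k^\kappa/\alpha_k$ and $w_k^\kappa/\beta_k$ are at most $N^{-1+a_1+o(1)}$ and $N^{-1+a_2+o(1)}$. Summation by parts in each block therefore gives
\[
\Big\|\sum_kw_k^\kappa\D_k^{-1}(z_k-z_{k+1})\Big\|_{L^2}\le N^{-1+a_2/2+o(1)}+N^{-1+a_2-a_1/2+o(1)}.
\]
This is negligible because $a_2<(1+a_1)/2<1$.

For the centered part, we use the identity
\begin{align*}
\J_0(\xi_k)z_k={}&\big[\hat\J_0(\xi_k)z_k-\hat\J_0(\xi_{k+1})z_{k+1}\big]+\big[\hat\J_0(\xi_{k+1})-P\hat\J_0(\xi_k)\big]z_{k+1}\\
&-P\hat\J_0(\xi_k)\,\D_k\big(\A(\xi_k)z_k+\eta(\xi_k)\big).
\end{align*}
The weighted sum of the first term is negligible by summation by parts. The second term is a martingale difference, since $z_{k+1}$ is $\Fc_k$-measurable. We have $\|z_{k+1}\|^2\le C(\|z_k\|^2+\alpha_k^2)$, so by (iii) its weighted sum has second moment at most $N^{-1-a_1+o(1)}$. It is negligible too.

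In the last term, substitute
\[
\D_k=(k+1)^{-a_1}\diag(\alpha_0\I,0)+(k+1)^{-a_2}\diag(0,\beta_0\I).
\]
Its weighted sum takes the form $\sum_{i=1}^2[U_{\kappa+a_i}(\J_i)+S_{\kappa+a_i}(f_i)]$, for functions $\J_i,f_i$ that do not depend on $N$. By Step 1, we conclude that
\begin{equation}\label{eq:rec}
U_\kappa(\J)=-(\pi\J)\A^{-1}S_\kappa(\eta)+U_{\kappa+a_1}(\J_1)+U_{\kappa+a_2}(\J_2)+\text{negligible}.
\end{equation}

\emph{Step 3: induction.} By (iii) and Cauchy--Schwarz, $\|U_\kappa(\J)\|_{L^2}\le N^{-\kappa-a_1/2+o(1)}$. So $U_\kappa(\J)$ is negligible when $\kappa\ge1/2$. Only finitely many exponents $\kappa$ lie below $1/2$. Downward induction with \eqref{eq:rec} and Step 1 shows that $U_\kappa(\J)$ is negligible for every $\kappa>0$ and every $\J$.

Finally, \eqref{eq:rec} with $\kappa=0$ and $\J=\I$ gives $\bar Z_N-Z^*=-\A^{-1}S_0(\eta)$ up to a negligible term. The lemma follows from \eqref{eq:S0}. \qed

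\section{Conclusion}
We determined the trade-off between forgetting and variance for linear two-time-scale {\sf SA} under Markovian noise. Among all schemes of the form \eqref{eq:scheme}, the frontier is $\sqrt{\spd}+\sqrt{\ef}=1$, and restarting the step sizes attains it. Nonincreasing step sizes are fully efficient only up to forgetting of order $\exp(-\sqrt N)$, and beyond it they pay the explicit factor $\Gamma_p^2$. The impossibility results apply to any class of nonlinear problems that contains the linear ones considered here. We leave open whether the same frontiers are attained for smooth nonlinear problems, and how momentum changes them.

\end{document}
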